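# Mode-Dropping Divergences: A Classification for GANs with Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the divergence minimized by a generative adversarial network (GAN) can itself cause mode collapse has long been debated. We study this question for $L$-Lipschitz generators with unrestricted latent dimension and values in a compact convex set of diameter $\Delta$. For every $f$-divergence and every noise density proportional to $e^{-|z|^p/p}$, $1\le p\le2$, we determine whether a local or global minimizer can miss part of the data. With Gaussian noise, the squared Hellinger distance never does so, although it is known to be mode-seeking. The Jensen-Shannon (JS) divergence does so at every value of $L$, and on suitable data its unique minimizer misses any prescribed fraction of the mass. For $k$ narrow, equally weighted modes that the generator can represent individually, we show that the JS minimizers collapse to exactly one mode at the sharp separation $(2+o(1))L\sqrt{\log k}$. With Laplace noise, in contrast, every local minimizer of JS gives every event at least $1-1.4\Delta/L$ times its true probability, for all data distributions on the domain and in all dimensions. We also prove analogous local results for the hybrid of JS and the Wasserstein distance. All results concern the objective with an optimal discriminator.

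## 1 INTRODUCTION

A generative adversarial network (Goodfellow et al., 2014) passes random noise through a generator, and tunes the generator to reduce a divergence between its output and the data. The vanilla GAN uses the JS divergence, and $f$-GANs (Nowozin et al., 2016) allow any $f$-divergence. Trained generators often omit entire modes of the data. This is sometimes blamed on the divergence, a view disputed by Goodfellow (2016).

Li and Farnia (2023) gave conditions on $f$ under which the best *unimodal* fit to a mixture locates one of its modes. Reverse KL, JS and squared Hellinger all belong to their strongest class. A unimodal model, however, has no way to reproduce several modes. A neural generator does, at the price of some unrealistic samples between them. Li and Farnia list multimodal models, local optima and a theory of mode covering as open directions. All three bear on one question:

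*When the generator is able to reach every mode, which divergences prefer to leave some of them out?*

We answer this question for generators constrained only by a Lipschitz bound. The answer splits the mode-seeking class, and it depends on the latent noise as well as on $f$. For data and generators on a compact convex domain, our contributions are the following.

- We give a necessary and sufficient condition on $f$ and the noise exponent $p\in[1,2]$ under which no minimizer misses any part of any data distribution. The condition is the same for local and global minimizers (Theorem 4.2).
- We show that JS with Gaussian noise assigns probability exactly zero to all sufficiently light, separated modes, however large their total weight. The rest of the data must be either representable or far from these modes (Theorem 4.4).
- We find the sharp separation at which JS with Gaussian noise collapses to one of many narrow, representable, equally weighted modes (Theorem 5.1).
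- We prove that with Laplace noise, every local minimizer of JS dominates a dimension-free multiple of the data distribution (Theorem 6.1). An approximate version holds for Lipschitz discriminators and finite samples (Theorem 7.1).

## 2 RELATED WORKS

A divergence is classically called zero-avoiding if missing part of the data is infinitely costly, and zero-forcing if generating outside the data is infinitely costly (Minka, 2005; Bishop, 2006). Bounded divergences such as JS and squared Hellinger are neither. Shannon et al. (2020) describe $f$-divergences by two tail weights, and Verine et al. (2023) relate them to precision and recall. Our growth condition measures the behavior of $f$ at infinity on a finer scale than a tail weight. The guarantees of Li and Farnia (2023) concern global minimizers among symmetric quasiconcave models. Collapsed states of particular parametric dynamics are analyzed by Soletskyi et al. (2024) and Brandon et al. (2026).

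Che et al. (2017) and Khayatkhoei et al. (2018) observed that reaching a separate mode forces a generator through regions that the discriminator penalizes. Tanielian et al. (2020), Salmona et al. (2022) and Issenhuth et al. (2023) quantified the resulting loss using Gaussian isoperimetry, and we take this idea from them. Tam et al. (2026) obtain Jacobian lower bounds for Gaussian and log-concave noise, and Mazza et al. (2026) bound the number of modes that can receive a given mass. These bounds describe what a generator can represent. They do not decide whether an optimal generator gives a mode zero mass, since a small positive mass is always feasible.

Heavy-tailed noise has been used to match heavy-tailed data (Huster et al., 2021), whereas our data are bounded. Our use of Laplace noise rests on memorylessness, as in the exponential shifts of Miller et al. (2013). Adding a mixture component as a test of optimality is classical (Lindsay, 1983) and underlies boosted GANs (Tolstikhin et al., 2017). Zhong et al. (2019) obtain pointwise coverage with a mixture of generators. Theorem 6.1 obtains it at every local minimum of the ordinary objective under a single Lipschitz constraint.

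## 3 PRELIMINARIES

### 3.1 f-divergences

Let $f$ be convex on $[0,\infty)$, finite on $(0,\infty)$ and not affine, with $f(1)=0$ and $f(0)=f(0^+)$. If $P,Q$ have densities $u,v$ with respect to a common measure, then

$$D_f(P\|Q)=\int_{v>0}v\,f(u/v)+P(v=0)\lim_{t\to\infty}\frac{f(t)}t .$$

We say that $Q$ *misses no data* if $P\ll Q$. When the limit above is infinite, as for KL, every $Q$ of finite divergence has this property. **We therefore assume throughout that the limit is finite**, which is condition MS1 of Li and Farnia (2023). Subtracting a multiple of $t-1$ makes the limit zero, so that $f$ is nonincreasing.

When $f(0)<\infty$, put

$$h(t)=f(0)-f(t),\qquad \psi(t)=h(t)-t\,h'_-(t),\qquad t_0=\sup\{t\ge0: f\text{ is affine on }[0,t]\},$$

where $h'_-$ is the left derivative. The function $\psi$ is nondecreasing, with $\psi(0)=0$ and $\psi(\infty)=h(\infty)$. Also $t_0<\infty$, and $\psi(t)>0$ exactly when $t>t_0$. For JS,

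$$h(t)=\tfrac12\big(\log(1+t)+t\log(1+1/t)\big),\qquad \psi(t)=\tfrac12\log(1+t).$$

For squared Hellinger, $h(t)=2\sqrt t$ and $\psi(t)=\sqrt t$. Both have $t_0=0$.

### 3.2 Lipschitz generators and latent noise

For $p\in[1,2]$, let $\mu_p$ be the law on $\mathbb R$ with density proportional to $e^{-|z|^p/p}$, and let $\Phi_p$ be its distribution function. Thus $\mu_1$ is Laplace and $\mu_2$ is Gaussian. We write $\Phi=\Phi_2$.

The data distribution $P$ lives on a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter $\Delta$. The model class $\mathcal G=\mathcal G(\mathcal X)$ is the weak closure of

$$\{\text{law of }G(Z):\ n\ge1,\ Z\sim\mu_p^{n},\ G:\mathbb R^n\to\mathcal X\text{ is }L\text{-Lipschitz}\}.$$

All norms are Euclidean. The class $\mathcal G$ is weakly compact and contains all point masses on $\mathcal X$.

Write $E^\rho=\{x:\operatorname{dist}(x,E)<\rho\}$ and

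$$B_a(q)=\Phi_p\big(\Phi_p^{-1}(q)+a\big).$$

We use the following isoperimetric inequality. There is $c_p>0$, with $c_2=1$, such that for all $n$, all Borel $E\subset\mathbb R^n$ and all $r>0$,

$$\mu_p^n(E^r)\ge B_{c_pr}\big(\mu_p^n(E)\big).\tag{1}$$

For $p=2$ this is due to Borell (1975) and Sudakov and Tsirelson (1978). For $p<2$ it is the integrated form of the inequalities of Bobkov and Houdré (1997) and Barthe et al. (2006).

### 3.3 Local and global minimizers

All minimizers are taken over $\mathcal G$ and are required to have finite value. A *TV-local minimizer* is optimal in some total variation ball, and a *weak local minimizer* is optimal in some neighborhood of the weak topology. Every global minimizer is a weak local minimizer, and every weak local minimizer is TV-local. Global minimizers exist when $f(0)<\infty$, by lower semicontinuity.

We prove coverage for all TV-local minimizers, and we exhibit collapse at weak local minimizers. A weak local minimizer is also a local minimum in parameter space for every continuously parametrized family of $L$-Lipschitz generators that realizes it.

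## 4 MODE-DROPPING f-DIVERGENCES

Define the *reach* of $f$ by

$$\kappa_p(f)=\limsup_{t\to\infty}\frac{\log(1-f(t))}{(p\log t)^{1-1/p}}\in[0,\infty].$$

The classification uses two conditions:

- **(MK1)** $f(0)<\infty$.
- **(MK2)** $\kappa_p(f)=\infty$.

**Definition 4.1.** The divergence $D_f$ is *mode-keeping* for $\mu_p$ if MK1 and MK2 hold. Otherwise it is *mode-dropping*.

Table 1: Classification of common divergences.

| Divergence | $f(0)$ | Growth of $h(t)$ | Gaussian noise | Laplace noise |
|---|---|---|---|---|
| Reverse KL, Neyman $\chi^2$, softened reverse KL | $\infty$ | – | dropping | dropping |
| Total variation, Le Cam | finite | bounded | dropping | dropping |
| Jensen-Shannon | finite | $\log t$ | dropping | keeping |
| Squared Hellinger | finite | $\sqrt t$ | keeping | keeping |
| $\alpha$-divergence, $-1<\alpha<1$ | finite | $t^{(1+\alpha)/2}$ | keeping | keeping |

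The idea behind MK2 is a comparison of two small quantities. Sending mass $q$ to an omitted mode improves the objective by about $q\,h(1/q)$. If the mode lies at distance $aL$, doing so diverts mass about $B_a(q)$ from the rest of the data. The reach decides which quantity is larger as $q\to0$.

Our main result is the following. The proofs for this section are in Appendix B.

**Theorem 4.2.** *Fix $f$ as in Section 3.1 and $p\in[1,2]$. The following are equivalent.*

1. *$D_f$ is mode-keeping for $\mu_p$.*
2. *For all $d,\mathcal X,L$ and all $P$ on $\mathcal X$, every TV-local minimizer of $D_f(P\|\cdot)$ misses no data.*
3. *For all $d,\mathcal X,L$ and all $P$ on $\mathcal X$, every global minimizer of $D_f(P\|\cdot)$ misses no data.*

No mixture structure, density or separation is assumed of $P$. The two directions follow from more precise statements.

**Theorem 4.3.** *Let $f(0)<\infty$. Suppose that $\kappa_p(f)=\infty$, or that $p>1$ and $\Delta<L\kappa_p(f)$. Then for every $P$ on $\mathcal X$, every TV-local minimizer misses no data.*

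For the converse, consider a mixture $P=\sum_{i=0}^k w_iP_i$ with a *head* $P_0$ and *tail modes* $P_1,\dots,P_k$. Let $S$ be the support of $P_0$, and let $F_i$ be the support of $P_i$ for $i\ge1$. We allow two kinds of head.

- **(H1)** $P_0\in\mathcal G$ and $w_0>t_0$. In this case put $N=S$.
- **(H2)** No $Q\in\mathcal G$ satisfies $w_0P_0\le t_0Q$. In this case put $N=\{x:\operatorname{dist}(x,S)\le\operatorname{diam}S\}$.

Condition H2 holds for every head when $t_0=0$, as for JS. In both cases the head may itself be multimodal.

**Theorem 4.4.** *Let $f(0)<\infty$ and $\kappa_p(f)<\infty$. Fix $L$, $w_0\in(0,1)$ and a head satisfying H1 or H2. There is $\rho_0<\infty$, equal to $L\kappa_p(f)/c_p$ when $p>1$, such that for each $\rho>\rho_0$ there is $w_*>0$ with the following property. For every $k$ and every tail for which $N,F_1^\rho,\dots,F_k^\rho$ are pairwise disjoint:*

- *Some weak local minimizer satisfies $Q(F_1\cup\dots\cup F_k)=0$.*
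- *If $w_i\le w_*$ for all $i\ge1$, then every global minimizer satisfies $Q(F_1\cup\dots\cup F_k)=0$.*

*The constants $\rho_0,w_*$ do not depend on $k$, the tail or $\mathcal X$. If H1 holds and $f$ is strictly convex, then $P_0$ is a strict weak local minimizer, and in the second case it is the unique global minimizer.*

For JS with Gaussian noise, $\rho_0=0$. Any positive clearance therefore creates a collapsed local minimum, at any Lipschitz constant. The global conclusion needs very light modes when $L$ is large. Under H1 with $a=\rho/L\le1$, the proof gives $w_*=\exp\big(-O(a^{-2}\log^2(2/(aw_0)))\big)$. The total weight $1-w_0$ of the omitted tail can still be arbitrarily close to one.

For Gaussian noise, $L\kappa_2(f)$ is an exact critical distance. Let $P$ have two atoms, let $\mathcal X$ be the segment between them, and let $f$ be strictly convex with $f(0)<\infty$. By Theorems 4.3 and 4.4, a point mass at either atom is a local minimizer when $\Delta>L\kappa_2(f)$, and is not one when $\Delta<L\kappa_2(f)$.

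Squared Hellinger keeps a representable rare mode with nearly its true exponent.

**Proposition 4.5.** *Let $Q$ be a global minimizer for squared Hellinger with Gaussian noise. Suppose $P|_F=wR$ for a Borel set $F$, some $w>0$ and some $R\in\mathcal G$. Then $q=Q(F)$ is positive and*

$$w\le16\,q\exp\Big(\tfrac{2\Delta}{L}\sqrt{2\log(1/q)}\Big).$$

*In particular, $q\ge w^{1+o(1)}$ as $w\to0$ with $\Delta/L$ fixed.*

**Remark 4.6.** Uniform noise on $[-1,1]$ has the same classification as Gaussian noise. Also, when $P$ has finite support, Theorem 4.3 holds within the $L$-Lipschitz generators of any fixed latent dimension.

## 5 JENSEN-SHANNON DIVERGENCE WITH GAUSSIAN NOISE

Li and Farnia (2023) show that a unimodal JS fit is centered near a mode. We now ask when the best fit among all Lipschitz generators *equals* a mode. The proof is in Appendix C.

**Theorem 5.1.** *Consider JS with Gaussian noise. Let $P=\sum_{i=1}^kw_iP_i$, where the supports $F_i$ are at mutual distance at least $\delta>0$. Suppose $w_1=w:=\max_iw_i$ and $P_1\in\mathcal G$. Put $a=\delta/L$.*

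- *If $a\ge2$ and $w\ge5a^4e^{-a^2/4}$, then the global minimizers are exactly the components $P_i\in\mathcal G$ with $w_i=w$.*
- *Suppose also that $w_2=w$, $P_2\in\mathcal G$, and $\|x-y\|\le D$ for all $x\in F_1$, $y\in F_2$. If $\Phi(-D/(2L))^2\ge6w$, then every global minimizer gives positive mass to at least two modes.*

Take $k$ equally weighted components in $\mathcal G$, with minimum separation $\delta$ and diameters $o(\delta)$. As $k\to\infty$, the two parts place the threshold for total collapse at

$$\delta=(2+o(1))\,L\sqrt{\log k}.$$

The constant is the same in every dimension and for every arrangement of the modes. For squared Hellinger, exact collapse occurs at no separation.

## 6 LAPLACE NOISE

With Laplace noise, the cost of reaching a new region is proportional to the mass sent there. This gives a pointwise bound. We set $dP/dQ=\infty$ on the part of $P$ that is singular to $Q$. The proofs are in Appendix D.

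**Theorem 6.1.** *Let $p=1$ and $a=\Delta/L$. Suppose $f(0)<\infty$ and $f$ is differentiable on $(0,\infty)$. For every $P$ on $\mathcal X$, every TV-local minimizer $Q$ satisfies*

$$\psi\Big(\frac{dP}{dQ}\Big)\le e^{a}f(0)\qquad P\text{-almost surely}.$$

*If $\psi$ is concave, $f(0)$ can be replaced by $\psi(1)$. In particular, for every Borel set $E$:*

- *for JS, $\;Q(E)\ge P(E)/(2^{e^a}-1)\ge(1-1.4a)P(E)$;*
- *for squared Hellinger, $\;Q(E)\ge e^{-2a}P(E)$.*

Thus every local minimizer of JS is within $1.4\Delta/L$ of the data in total variation. The bound does not depend on the dimension, the number of modes or their weights. The doubly exponential dependence on large $a$ cannot be avoided (Appendix D).

The two noise laws can lead to opposite outcomes on the same data.

**Corollary 6.2.** *For every $L>0$ and $\epsilon\in(0,1)$, there is a distribution $P$ on a simplex of diameter one such that:*

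- *with Gaussian noise, the unique global minimizer of JS is a point mass at a point of $P$-probability $\epsilon$;*
- *with Laplace noise, every TV-local minimizer of JS satisfies $Q\ge(1-1.4/L)P$.*

## 7 HYBRID OF JS DIVERGENCE AND WASSERSTEIN DISTANCE

A Lipschitz constraint on the discriminator leads to the objective (Farnia and Tse, 2018)

$$J_\lambda(P\|Q)=\inf_{\tilde P}\big\{W_1(P,\tilde P)+\lambda D_{\rm JS}(\tilde P\|Q)\big\},$$

which remains useful when $P$ is an empirical distribution. The dependence on the noise persists. The proof is in Appendix E.

**Theorem 7.1.**

- *(Gaussian noise.) Let $P=w_0P_0+(1-w_0)P_1$, where $0<w_0<1$, $P_0\in\mathcal G$, and the two supports are at distance $\delta>0$. There is $c(w_0)>0$ such that $P_0$ is a weak local minimizer of $J_\lambda(P\|\cdot)$ whenever $0<\lambda\le c(w_0)\delta$.*
- *(Laplace noise.) Put $C=2^{e^{\Delta/L}}-1$. For every $P$ on $\mathcal X$ and $\lambda>0$, every TV-local minimizer $Q$ of $J_\lambda(P\|\cdot)$ satisfies*

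$$P(E)\le C\,Q(E^\rho)+6e^{-2\rho/\lambda}\quad\text{for all Borel }E\text{ and }\rho>0.\tag{2}$$

Suppose $F_1,\dots,F_k$ each have true probability at least $w$, and we train on $m\ge(8/w)\log(k/\eta)$ independent samples. By the Chernoff bound, with probability at least $1-\eta$ each $F_i$ has empirical mass at least $P(F_i)/2$. Apply (2) to the empirical distribution with $\rho=(\lambda/2)\log(24/w)$. Every TV-local minimizer then satisfies

$$Q(F_i^\rho)\ge \frac{P(F_i)}{4C}\qquad\text{for all }i.$$

The sample size does not depend on $d$. This is a coverage guarantee, and it does not exclude memorization.

## 8 CONCLUSION

We classified the $f$-divergences whose minimizers over Lipschitz generators can miss part of the data. The classification separates JS from squared Hellinger, although both are uniformly mode-seeking in the sense of Li and Farnia (2023). It also shows that whether JS drops modes depends on the noise. Within the family $\mu_p$, it does so exactly when $p>1$.

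The results have three main limits. The coverage theorems use a bounded domain and, apart from Remark 4.6, allow a perturbation to add latent coordinates, so a fixed network may have further local minima. The exact dropping theorems require separated supports. Finally, we analyze the objective and make no claim about the speed of training or about simultaneous gradient play. Extending Theorem 6.1 to networks of fixed size is a natural next step.

## A APPENDIX – PROPERTIES OF THE OBJECTIVE AND THE MODEL CLASS

Suppose $f(0)<\infty$. Put $H(u,v)=v\,h(u/v)$, with $H(u,0)=0$. For finite measures $\alpha,\beta$ with densities $u,v$, define

$$A(\alpha,\beta)=\int H(u,v).$$

For probability measures, $D_f(P\|Q)=f(0)-A(P,Q)$ and $0\le A(P,Q)\le f(0)$. Minimizing $D_f$ thus means maximizing $A$.

The function $h$ is concave and nondecreasing, with $h(0)=0$ and $h(t)/t\to0$. This gives the following facts, where $|\alpha|$ denotes total mass.

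- **(A1)** $A$ is nondecreasing in each argument, jointly concave and positively homogeneous. Hence $A(\alpha+\alpha',\beta+\beta')\ge A(\alpha,\beta)+A(\alpha',\beta')$, and $A(\alpha,\theta\beta)\ge\theta A(\alpha,\beta)$ for $\theta\in[0,1]$.
- **(A2)** If $\alpha$ is concentrated on $F$, then $A(\alpha,\beta)=A(\alpha,\beta|_F)\le H(|\alpha|,\beta(F))$, by Jensen's inequality.
- **(A3)** $A(\alpha+\alpha',\beta)\le A(\alpha,\beta)+A(\alpha',\beta)$, with equality if $\alpha\perp\alpha'$.

On a compact set, $A$ is weakly upper semicontinuous (Ambrosio et al., 2000, Theorem 2.34).

We also use Kirszbraun's theorem (1934): a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Composing with a projection keeps the extension inside any closed convex set that contains the original range.

**Lemma A.1.** *Let $Q,R\in\mathcal G$, and let $X\sim Q$, $Y\sim R$, $\xi\sim\mu_p$ be independent. If $T:\mathbb R^{2d+1}\to\mathcal X$ is $1$-Lipschitz, then the law of $T(X,Y,L\xi)$ is in $\mathcal G$.*

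*Proof.* For $L$-Lipschitz generators $G,G'$, the map $(z,z',\xi)\mapsto T(G(z),G'(z'),L\xi)$ is $L$-Lipschitz. The general case follows by taking weak limits, since $T$ is continuous. ∎

**Lemma A.2.** *Let $Q,R\in\mathcal G$ and $a>0$. Suppose $\|x-y\|\le aL$ for all $x\in\operatorname{supp}Q$ and $y\in\operatorname{supp}R$. For every $q\in[0,1]$ there is $Q'\in\mathcal G$, supported in the convex hull of the two supports, such that*

$$Q'\ge(1-B_a(q))\,Q+qR.$$

*Proof.* The cases $q=0,1$ are trivial. Otherwise choose $s$ with $\mathbb P(\xi\ge s+a)=q$, so that $\mathbb P(\xi\le s)=1-B_a(q)$. For $x\in\operatorname{supp}Q$ and $y\in\operatorname{supp}R$, set

$$T(x,y,r)=\begin{cases}x,& r\le Ls,\\ y,& r\ge L(s+a).\end{cases}$$

This map is $1$-Lipschitz on each piece. Points in different pieces are at least $aL$ apart, and their images are at most $aL$ apart. Extend $T$ into the convex hull by Kirszbraun's theorem and apply Lemma A.1. ∎

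**Lemma A.3.** *If a distribution $R$ on $\mathcal X$ is supported in a cube of side $r$, then some $R'\in\mathcal G$ satisfies $\mathrm{TV}(R,R')\le2d^{3/2}r/L$.*

*Proof.* First let $R$ have finite support. Bisect the cube repeatedly, cycling through the coordinates and assigning each atom to one half, until every box has at most one atom. Point masses are in $\mathcal G$, so the error at the leaves is zero.

Consider a box of diameter $aL$ whose conditional law splits as $(1-q)R_0+qR_1$. Apply Lemma A.2 to the approximations already built for $R_0$ and $R_1$. The result is supported in the box. The density of $\mu_p$ is at most one, so $B_a(q)-q\le a$. The new error is therefore at most $a$ plus the larger of the two previous errors.

Along any branch, the diameters sum to at most $2d^{3/2}r$. This proves the claim for finite support. The general case follows from compactness of $\mathcal G$ and weak lower semicontinuity of total variation. ∎

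**Lemma A.4.** *Let $Q\in\mathcal G$.*

1. *For closed $F$ and $\rho>0$, we have $Q(F^\rho)\ge B_{c_p\rho/L}(Q(F))$.*
2. *If $p=2$ and $F_1,\dots,F_m$ are closed sets at mutual distance at least $aL$, then $\prod_jQ(F_j)\le e^{-(m-1)a^2/4}$.*

*Proof.* First let $Q$ be the law of $G(Z)$, and allow all Borel sets. The first claim follows from (1), because $(G^{-1}F)^{\rho/L}\subset G^{-1}(F^\rho)$.

For the second claim we use the coupling argument of Marton (1986). We may assume that all $Q(F_j)>0$. Talagrand's inequality (1996) states that $W_2^2(\nu,\mu_2^n)\le2D_{\rm KL}(\nu\|\mu_2^n)$. Apply it to $\mu_2^n$ conditioned on $G^{-1}F_j$, and glue the couplings along $Z$. This gives random points $X_j\in G^{-1}F_j$ with $\mathbb E\|X_j-Z\|^2\le2\log(1/Q(F_j))$. Now take expectations in

$$\sum_j\|X_j-Z\|^2\ge\frac1m\sum_{i<j}\|X_i-X_j\|^2\ge\frac{(m-1)a^2}2.$$

If $Q_n\to Q$ weakly, then $Q(F)\le\liminf Q_n(F^\eta)$ and $Q(F^\rho)\ge\limsup Q_n(F^{\rho-\eta})$. Apply the two claims to $Q_n$ and the $\eta$-neighborhoods, with all distances reduced by $2\eta$. Let $n\to\infty$ and then $\eta\to0$. ∎

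**Lemma A.5.** *Let $f(0)<\infty$ and $\Lambda_a=\limsup_{q\to0}q\,h(1/q)/B_a(q)$. If $p>1$, then $\Lambda_a=\infty$ for $a<\kappa_p(f)$ and $\Lambda_a=0$ for $a>\kappa_p(f)$. If $p=1$, then $\Lambda_a=e^{-a}h(\infty)$.*

*Proof.* Write $q=\Phi_p(-s)$. As $s\to\infty$, l'Hôpital's rule gives $\Phi_p'(-s)/\Phi_p(-s)\sim s^{p-1}$ and $\log(1/q)\sim s^p/p$. Hence

$$\log\frac{B_a(q)}q=\int_{s-a}^s\frac{\Phi_p'(-x)}{\Phi_p(-x)}\,dx=(a+o(1))\big(p\log(1/q)\big)^{1-1/p}.$$

Also $\log h(t)=\log(1-f(t))+O(1)$ for $t\ge1$. The claims follow. ∎

For Gaussian noise we need two elementary estimates:

$$B_a(\Phi(-s))\ge e^{as-a^2/2}\,\Phi(-s)\quad(s\in\mathbb R),\qquad \Phi(-s)\ge e^{-s^2}\quad(s\ge2).\tag{3}$$

The first follows from $\Phi(a-s)=\int_s^\infty e^{ax-a^2/2}\Phi'(x)\,dx$. The second follows from $\Phi(-s)\ge s\Phi'(s)/(1+s^2)$.

## B APPENDIX – PROOFS FOR SECTION 4

*Proof of Theorem 4.3.* We may assume $\Delta>0$. Let $Q\in\mathcal G$, and write $P=P_{\rm ac}+P_{\rm s}$ with $P_{\rm ac}\ll Q$ and $P_{\rm s}\perp Q$. Suppose $P_{\rm s}\ne0$.

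Choose a cube of side less than $L/(2d^{3/2})$ with positive $P_{\rm s}$-mass. Apply Lemma A.3 to $P_{\rm s}$ conditioned on this cube. We obtain $R\in\mathcal G$ that is not singular to $P_{\rm s}$, so $\nu=R\wedge P_{\rm s}$ is nonzero.

Put $a=\Delta/L$ and take $Q'$ from Lemma A.2. Then $P\ge P_{\rm ac}+\nu$ and $Q'\ge(1-B_a(q))Q+q\nu$. Since $A(P_{\rm ac},Q)=A(P,Q)$, fact (A1) gives

$$A(P,Q')\ge(1-B_a(q))A(P,Q)+A(\nu,q\nu)\ge A(P,Q)-f(0)B_a(q)+|\nu|\,q\,h(1/q).$$

By Lemma A.5, $\Lambda_a=\infty$. Hence $A(P,Q')>A(P,Q)$ along a sequence $q\to0$. As $\mathrm{TV}(Q,Q')\le B_a(q)\to0$, the distribution $Q$ is not a TV-local minimizer. ∎

*Proof of Theorem 4.4.* Put $\alpha=w_0P_0$, $K=\operatorname{conv}S$ and $V=\max_{Q\in\mathcal G}A(\alpha,Q)$. Projection onto $K$ maps $\mathcal G(\mathcal X)$ into $\mathcal G(K)\subset\mathcal G(\mathcal X)$, and does not decrease a measure on $K$. So $V$, H1 and H2 do not depend on $\mathcal X$.

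**Step 1: mass outside $N$ has a linear cost.** We find $c>0$, independent of $\mathcal X$, such that

$$A(\alpha,Q)\le V-c\,Q(N^c)\qquad\text{for all }Q\in\mathcal G.\tag{4}$$

Under H1, note that $\psi(w_0)$ is a supergradient of $H(w_0,\cdot)$ at $1$. By (A2),

$$A(\alpha,Q)\le H(w_0,Q(S))\le h(w_0)-\psi(w_0)Q(S^c).$$

The choice $Q=P_0$ shows that $V=h(w_0)$. So (4) holds with $c=\psi(w_0)>0$.

Under H2, we recycle the mass outside $N$. Let $h'(0)=\lim_{t\downarrow0}h(t)/t$. We claim that $V<h'(0)w_0$. This is clear if $h'(0)=\infty$. Otherwise $H(u,v)\le h'(0)u$, with equality only when $u\le t_0v$, and we apply H2 to a distribution attaining $V$.

Theorem 4.3, applied to squared Hellinger on $K$, provides $R\in\mathcal G(K)$ with $P_0\ll R$. By monotone convergence, $A(\alpha,MR)\uparrow h'(0)w_0$ as $M\to\infty$. Fix $M\ge2$ such that

$$c:=\frac{A(\alpha,MR)-V}{M}>0.$$

For $y\in K$, define $T(x,y)=x$ if $x\in S$, and $T(x,y)=y$ if $x\notin N$. This map is $1$-Lipschitz, because the two pieces are at distance at least $\operatorname{diam}S=\operatorname{diam}K$. Extend it into $K$.

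Given $Q\in\mathcal G$, put $b=Q(N^c)$ and $\theta=b/M\le1/2$. Lemma A.1 gives $Q'\in\mathcal G$ with

$$Q'\ge Q|_S+bR\ge(1-\theta)Q|_S+\theta MR.$$

By concavity, $V\ge(1-\theta)A(\alpha,Q)+\theta(V+cM)$. Thus $(1-\theta)(V-A(\alpha,Q))\ge cb$, which proves (4).

**Step 2: comparison with the gain on the tail.** Put $a=c_p\rho/L$ and $q_i=Q(F_i)$. The sets $F_i^\rho$ are disjoint subsets of $N^c$, so Lemma A.4 gives $Q(N^c)\ge\sum_iB_a(q_i)$. By (A2), (A3) and (4),

$$A(P,Q)\le V-\sum_{i=1}^k\big[cB_a(q_i)-H(w_i,q_i)\big].\tag{5}$$

Let $Q_0$ attain $V$. Then $Q_0(N^c)=0$ by (4), and so $A(P,Q_0)=V$.

By Lemma A.5, $\Lambda_a<c$ whenever $\rho>\rho_0$. Here $\rho_0=L\kappa_p(f)/c_p$ if $p>1$. If $p=1$, then $h(\infty)<\infty$ and a sufficiently large $\rho_0$ works. Choose $q_*>0$ such that

$$q\,h(1/q)<cB_a(q)\qquad\text{for }0<q\le q_*.$$

Each bracket in (5) is then zero when $q_i=0$ and positive when $0<q_i\le q_*$. The set $\{Q:\max_iQ(F_i)<q_*\}$ is weakly open, since the $F_i$ are closed. Hence $Q_0$ is a weak local minimizer.

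Next choose $w_*>0$ with $h(w_*/q_*)<c$. If $w_i\le w_*$ and $q_i>q_*$, then $H(w_i,q_i)<cq_i\le cB_a(q_i)$. Every bracket with $q_i>0$ is now positive, so every global minimizer has all $q_i=0$.

In either case, $A(P,Q)=V$ forces all $q_i=0$ and $A(\alpha,Q)=V$. Under H1 with $f$ strictly convex, $h$ is strictly concave and strictly increasing. Equality in Jensen's inequality then forces $Q=P_0$. ∎

To obtain the stated size of $w_*$ for JS with Gaussian noise under H1, write $q=\Phi(-s)$ with $s\ge2$. By (3), $h(1/q)\le s^2$, so it suffices that $s^2<ce^{as-a^2/2}$. For $a\le1$ this holds for all $s\ge s_*=O(a^{-1}\log(2/(aw_0)))$. Since $h(t)\le\sqrt t$, we may take $w_*=c^2e^{-s_*^2}/2$.

*Proof of Theorem 4.2.* Theorem 4.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. It remains to show that statement 3 fails for a mode-dropping divergence.

Suppose $f(0)=\infty$, and let $P$ be uniform on two points $x\neq y$. Finite divergence requires $Q\ll P$. If $0<Q(\{x\})<1$, Lemma A.4 gives positive mass to a small punctured neighborhood of $x$, which is impossible. So the global minimizers are the two point masses, and each misses half of the data.

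Suppose $f(0)<\infty$ and $\kappa_p(f)<\infty$. Let $w_0=1/2$, and let $P_0$ be uniform on two points of $\mathbb R$. If $t_0=0$, then H2 holds. If $t_0>0$, failure of H2 would require some $Q\in\mathcal G$ to give both points mass at least $1/(4t_0)$. Lemma A.4 excludes this when the points are far enough apart.

Fix $\rho>\rho_0$ and $k\ge1/(2w_*)$. Add $k$ sufficiently separated atoms of weight $1/(2k)$, and let $\mathcal X$ be an interval containing all the atoms. By Theorem 4.4, every global minimizer misses the added atoms. ∎

*Proof of Proposition 4.5.* Theorem 4.3 gives $q>0$, and we may assume $q<1/4$. Apply Lemma A.2 with $a=\Delta/L$ and mass $4q$. Writing $A_0=A(P|_{F^c},Q)\le2$, optimality gives

$$(1-B_a(4q))A_0+4\sqrt{wq}\le A(P,Q')\le A(P,Q)\le A_0+2\sqrt{wq}.$$

Hence $wq\le B_a(4q)^2$.

For a standard Gaussian $\xi$, Jensen's inequality applied to $e^{t\xi}$ gives $\mathbb E[\xi\mid\xi>s]\le\sqrt{2\log(1/\Phi(-s))}$. The left side equals $\Phi'(s)/\Phi(-s)$. It follows that $\partial_a\log B_a(x)\le\sqrt{2\log(1/x)}$. Therefore $B_a(4q)\le4q\exp(a\sqrt{2\log(1/q)})$, which proves the claim. ∎

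*Proof of Remark 4.6.* Uniform noise is the image of Gaussian noise under the Lipschitz map $2\Phi-1$. So the first part of Lemma A.4 holds with the Gaussian function $B$ and a different constant.

Conversely, $n^{-1/2}\sum_{j\le n}z_j$ is $1$-Lipschitz, and under uniform noise it converges in law to $\mathcal N(0,1/3)$. By weak closure, Lemma A.2 holds with the Gaussian function $B_{\sqrt3a}$. The proof of Theorem 4.2 then applies with changed constants.

For the second claim, let $P$ have finite support. Suppose the law $Q$ of $G(Z)$ misses an atom $y$ of weight $w$. With $a=\Delta/L$ and $s$ as in Lemma A.2, keep $G$ on $\{z_1\le s\}$, set it equal to $y$ on $\{z_1\ge s+a\}$, and extend by Kirszbraun's theorem.

The law changes by at most $B_a(q)$ in total variation. Let $m$ be the smallest positive $Q$-mass of an atom of $P$, with $m=1$ if there is none. Every atom retains at least a fraction $1-B_a(q)/m$ of its mass. For small $q$, the value of $A$ therefore increases by at least $wq\,h(1/q)-f(0)B_a(q)/m$. This is positive along a sequence $q\to0$. ∎

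## C APPENDIX – PROOF OF THEOREM 5.1

Put

$$g(q)=2H(w,q)=w\log(1+q/w)+q\log(1+w/q).$$

Then $g'(q)=\log(1+w/q)$ and $g(1)\ge w$. Also $g(q)\le q(2+\log(1/q))$ on $(0,1]$.

For $Q\in\mathcal G$ with $q_i=Q(F_i)$, facts (A2) and (A3) give $2A(P,Q)\le\sum_ig(q_i)$. On the other hand, $2A(P,P_1)=g(1)$. For the first part of the theorem we prove that

$$\sum_ig(q_i)<g(1)\qquad\text{whenever }\max_iq_i<1.\tag{6}$$

Put $\tau=e^{-a^2/4}$, so that $w\ge5a^4\tau\ge80\tau$. Discard the indices with $q_i=0$. Write $q_i=\Phi(-s_i)$ and $b_i=\Phi(a/2-s_i)$. The sets $F_i^{\delta/2}$ are disjoint, so Lemma A.4 gives $\sum_ib_i\le1$.

Call $i$ *tiny* if $s_i\ge a$. The function $s^2e^{-as/2}$ decreases for $s\ge a\ge2$. So for tiny $i$, (3) gives

$$g(q_i)\le2s_i^2q_i\le2s_i^2e^{-as_i/2+a^2/8}\,b_i\le2a^2\tau\,b_i.\tag{7}$$

Also by (3),

$$g(q)\le2a^2q\qquad\text{for }\Phi(-a)\le q\le1.\tag{8}$$

**Case 1: some $q_j\ge1/2$.** Then $b_j\ge\Phi(a/2)$. Every other index has $b_i\le\Phi(-a/2)$ and is tiny. Moreover $\sum_{i\ne j}b_i\le1-q_j$. By (7) and concavity of $g$,

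$$\sum_{i\ne j}g(q_i)\le2a^2\tau(1-q_j)<\log(1+w)(1-q_j)\le g(1)-g(q_j).$$

**Case 2: all $q_i<1/2$.** Make each index with $q_i\ge e\tau$ a group by itself. Collect the remaining indices that are not tiny greedily into groups of total mass in $[e\tau,2e\tau)$, leaving a remainder of mass less than $e\tau$. By (7) and (8), the tiny indices and the remainder contribute at most $(2+2e)a^2\tau<8a^2\tau$ to (6).

For a group of mass $m_j$, put $u_j=\log(m_j/\tau)\ge1$. The unions of supports belonging to different groups are at distance at least $\delta$. The second part of Lemma A.4 gives

$$\sum_ju_j\le U:=a^2/4.$$

The function $\Gamma(u)=g(\tau e^u)$ is convex, because its derivative $q\log(1+w/q)$, with $q=\tau e^u$, is increasing. Put

$$U'=U-\log2,\qquad \sigma=\max\{11a^2\tau,\ \Gamma(U')/U'\}.$$

By (8), $\Gamma(1)\le11a^2\tau$. Convexity then gives $\Gamma(u)\le\sigma u$ on $[1,U']$. So each singleton group contributes at most $\sigma u_j$. By (8), each greedy group contributes at most $4ea^2\tau\le\sigma u_j$. Consequently

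$$\sum_ig(q_i)\le\sigma U+8a^2\tau.\tag{9}$$

If $\sigma=11a^2\tau$, the right side is at most $4.75a^4\tau<w\le g(1)$.

Otherwise, convexity gives

$$g(1)-\sigma U=\Gamma(U)-\frac U{U'}\Gamma(U')\ge\frac{\log2}{U'}\big(U'\Gamma'(U')-\Gamma(U')\big).$$

The function $u\Gamma'(u)-\Gamma(u)$ is nondecreasing for $u\ge0$. At $u_0=\log(w/(2\tau))\in[\log40,U']$ it equals

$$w\Big(\frac{\log3}2\,u_0-\log\frac32-\frac{\log3}2\Big)\ge w.$$

Hence $g(1)-\sigma U\ge(4\log2)\,w/a^2>8a^2\tau$. Together with (9), this proves (6).

A global minimizer must therefore have $q_j=1$ for some $j$. Then $A(P,Q)\le h(w_j)\le h(w)$, with equality exactly when $w_j=w$ and $Q=P_j$. This proves the first part.

For the second part, put $q=\Phi(-D/(2L))$, so that $B_{D/L}(q)=1-q$. Lemma A.2 gives $Q'\in\mathcal G$ with $Q'\ge qP_1+qP_2$. Since $q^2\ge6w>2ew$,

$$2A(P,Q')\ge2g(q)\ge w\log(q^2/w^2)>w\log(2e/w)\ge g(1).$$

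A distribution that gives positive mass to at most one mode has $2A(P,Q)\le g(1)$, so it is not a global minimizer. ∎

## D APPENDIX – PROOFS OF THEOREM 6.1 AND COROLLARY 6.2

**Lemma D.1.** *Let $p=1$ and $a=\Delta/L$. For every $Q\in\mathcal G$, every distribution $R$ on $\mathcal X$ and every $\epsilon\in(0,1/2]$, some $Q'\in\mathcal G$ satisfies*

$$Q'\ge(1-\epsilon)Q+\epsilon e^{-a}R.$$

*Proof.* For Laplace noise, $B_a(\epsilon e^{-a})=\epsilon$ when $\epsilon\le1/2$. So Lemma A.2 proves the claim when $R$ is a point mass.

For $R=\sum_{j=1}^mr_j\delta_{y_j}$, put

$$M_j=1-\epsilon+\epsilon\sum_{l\le j}r_l,\qquad \epsilon_j=\epsilon r_j/M_j\le\epsilon.$$

Starting from $Q$, add the atoms one at a time with parameters $\epsilon_j$. Since $1-\epsilon_j=M_{j-1}/M_j$, induction shows that the distribution after step $j$ dominates

$$M_j^{-1}\Big((1-\epsilon)Q+\epsilon e^{-a}\sum_{l\le j}r_l\delta_{y_l}\Big).$$

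As $M_m=1$, the claim holds for finitely supported $R$. The general case follows by weak approximation and compactness of $\mathcal G$. ∎

*Proof of Theorem 6.1.* Let $R=P(\cdot\mid E)$, where $P(E)>0$. Let $u,v,r$ be the densities of $P,Q,R$ with respect to $P+Q$, and put $t=u/v$. The distribution in Lemma D.1 is within $\epsilon$ of $Q$ in total variation. By local optimality and (A1), for small $\epsilon$,

$$\int\frac{H\big(u,v+\epsilon(e^{-a}r-v)\big)-H(u,v)}\epsilon\le0.$$

The integrand is integrable. By concavity, it increases as $\epsilon\downarrow0$ to $\psi(t)(e^{-a}r-v)$. This includes the points where $v=0$, with $\psi(\infty)=h(\infty)$ and $0\cdot\infty=0$.

Since $\psi\le h$, we have $\int\psi(t)\,dQ\le f(0)$. Monotone convergence now gives

$$\int\psi(t)\,dR\le e^a\int\psi(t)\,dQ.$$

As $E$ was arbitrary, $\psi(t)\le e^a\int\psi(t)\,dQ\le e^af(0)$ holds $P$-almost surely. If $\psi$ is concave, Jensen's inequality and $\int t\,dQ\le1$ give $\int\psi(t)\,dQ\le\psi(1)$.

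For squared Hellinger this yields $t\le e^{2a}$, and for JS it yields $t\le2^{e^a}-1$. Finally, $1-1/(2^{e^a}-1)$ vanishes at $a=0$. With $x=e^a\log2$, its derivative in $a$ is $x/(4\sinh^2(x/2))$. This decreases in $x$, so it is at most $2\log2<1.4$. ∎

To see that the double exponential is needed, let $P$ have two atoms at distance $\Delta$, with weights $1-w$ and $w$. Let $q>0$ be the mass that a global JS minimizer gives to the second atom. The derivation of (5) under H1 does not use $\kappa_p(f)<\infty$, and it gives

$$q\,h(w/q)\ge\psi(1-w)B_{c_1a}(q).$$

As $w\to0$, this forces $q\to0$, so eventually $B_{c_1a}(q)=e^{c_1a}q$. Using $2h(t)\le1+\log(1+t)$, we obtain $\liminf_{w\to0}w/q\ge e^{-1}2^{e^{c_1a}}-1$.

*Proof of Corollary 6.2.* Take a regular simplex with $k+1$ vertices and unit edges. Give one vertex weight $\epsilon$ and each other vertex weight $(1-\epsilon)/k$. For Gaussian noise, apply Theorem 4.4 under H1 with $\rho=1/2$. Its constant $w_*$ depends here only on $\epsilon$ and $L$, so the first claim holds for large $k$. The second claim is Theorem 6.1. ∎

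## E APPENDIX – PROOF OF THEOREM 7.1

Throughout this appendix, $f$, $h$ and $\psi$ are those of JS.

**Gaussian noise.** Let $S$ and $F$ be the supports of $P_0$ and $P_1$. Partition $\mathbb R^d$ into

$$Z_0=S^{\delta/3},\qquad Z_1=\{x:\operatorname{dist}(x,F)\le\delta/3\},\qquad Z_2=(Z_0\cup Z_1)^c.$$

For $Q\in\mathcal G$, put $q=Q(Z_1)$ and $b=1-Q(Z_0)$. Since $Z_1^{\delta/3}$ is disjoint from $Z_0$, Lemma A.4 gives $b\ge B_{\delta/(3L)}(q)$.

For any $\tilde P$, put $u_j=\tilde P(Z_j)$. All the mass in $Z_2$, and any mass in $Z_0$ beyond $w_0$, has moved at least $\delta/3$. Together with (A2) and (A3), this gives

$$W_1(P,\tilde P)\ge\tfrac\delta3\big(u_2+(u_0-w_0)_+\big),\qquad A(\tilde P,Q)\le H(u_0,1-b)+H(u_2,b)+H(1,q).$$

Put $M=\delta/(3\lambda)$. Choose $c(w_0)$ so small that $\lambda\le c(w_0)\delta$ implies $M\ge h'(w_0)$ and $h(t)\le Mt+\psi(w_0)/2$ for all $t\ge0$. This is possible because $h$ is concave and $h(0^+)=0$. The tangent plane of $H$ at $(w_0,1)$ and the bound on $h$ give

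$$H(u_0,1-b)\le h(w_0)+M(u_0-w_0)_+-\psi(w_0)b,\qquad H(u_2,b)\le Mu_2+\tfrac12\psi(w_0)b.$$

Combining these inequalities and taking the infimum over $\tilde P$,

$$\lambda^{-1}J_\lambda(P\|Q)\ge f(w_0)+\tfrac12\psi(w_0)B_{\delta/(3L)}(q)-H(1,q).$$

By Lemma A.5, the right side is at least $f(w_0)$ for all $q$ below some $q_*>0$. The set $\{Q:Q(Z_1)<q_*\}$ is a weak neighborhood of $P_0$. Since $J_\lambda(P\|P_0)\le\lambda D_{\rm JS}(P\|P_0)=\lambda f(w_0)$, the first claim follows.

**Laplace noise.** Projecting $\tilde P$ onto $\mathcal X$ increases neither term in $J_\lambda$. By compactness, the infimum is attained at some $\tilde P$ on $\mathcal X$.

If $Q$ is a TV-local minimizer of $J_\lambda(P\|\cdot)$, it is also a TV-local minimizer of $D_{\rm JS}(\tilde P\|\cdot)$, since any improvement of the latter improves the former. Theorem 6.1 therefore gives $\tilde P\le CQ$.

Take an optimal coupling of $P$ and $\tilde P$, and restrict it to pairs at distance at least $\rho$. Let $m$ be the mass of this restriction, and let $\alpha\le P$ and $\beta\le\tilde P$ be its marginals. Replacing $\tilde P$ by $\tilde P-\beta+\alpha$ reduces the transport cost by at least $\rho m$. By (A1)–(A3), it reduces $A(\cdot,Q)$ by at most $A(\beta,Q)\le h(m)$.

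If $m>0$, optimality of $\tilde P$ thus gives

$$\rho m\le\lambda h(m)\le\frac{\lambda m}2\log\frac{2e}m.$$

Hence $m\le6e^{-2\rho/\lambda}$ in all cases. Finally,

$$P(E)\le\tilde P(E^\rho)+m\le C\,Q(E^\rho)+6e^{-2\rho/\lambda},$$

which is (2). ∎
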